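\documentclass[11pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\mb{\mathbf}
\def\mbb{\mathbb}
\def\mc{\mathcal}
\def\ol{\overline}
\def\ul{\underline}
\def\bpi{{\boldsymbol\pi}}
\def\E{\mathbb{E}}
\def\PS{\textbf{\texttt{Push-SAGA}}}
\def\SG{\textbf{\texttt{SAGA}}}

\title{\huge\textbf{Push-SAGA revisited: A short proof of linear convergence over directed graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qureshi, Xin, Kar, and Khan showed that Push-SAGA minimizes a smooth and strongly convex finite sum at a linear rate over any strongly connected directed graph. We give a short, self-contained proof of their theorem. In suitable coordinates the method obeys three scalar recursions, and a weighted sum of the three contracts at every iteration. No matrix inequality, spectral radius estimate, or analysis of the push-sum transient is needed. Under the same assumptions, the proof also allows larger stepsizes, removes the data-imbalance factor from the complexity, and weakens the dependence on the directivity of the graph.
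\end{abstract}

\section{Introduction}
Suppose that $n$ nodes, connected by a directed graph, wish to solve
\[
\mb P:\qquad \min_{\mb z\in\mbb R^p}F(\mb z):=\frac1n\sum_{i=1}^n f_i(\mb z),\qquad f_i(\mb z):=\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(\mb z),
\]
where only node $i$ has access to the components $f_{i,j}$. The components are $L$-smooth, not necessarily convex, and each $f_i$ is $\mu$-strongly convex. We write $\mb z^*$ for the minimizer, $\kappa:=L/\mu$, $M:=\max_i m_i$, and $m:=\min_i m_i$.

The method \PS~\cite{pushsaga} evaluates one component gradient per node and iteration. The main result of~\cite{pushsaga}, with the stepsize taken from Lemma~3 there, is that it converges linearly for stepsizes up to
\begin{equation}\label{old_step}
\ol\alpha:=\min\left\{\frac1{5M\mu},\ \frac mM\,\frac{(1-\lambda)^2}{400L\kappa\psi}\right\},
\end{equation}
and that with stepsize $\ol\alpha$ it reaches mean-square error $\epsilon$ after
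\begin{equation}\label{old_rate}
\mc O\left(\max\left\{M,\ \frac Mm\,\frac{\kappa^2\psi}{(1-\lambda)^2}\right\}\log\frac1\epsilon\right)
\end{equation}
component gradient evaluations per node. The spectral gap $1-\lambda$ and the directivity constant $\psi\ge1$ are defined in Section~\ref{conv}. This paper gives a simpler proof of that result.

\subsection{Related Work}
\PS~feeds the \SG~estimator~\cite{saga} into Push-DIGing/ADD-OPT~\cite{diging,addopt}, which joins gradient tracking to push-sum~\cite{pushsum}. Its original proof extends the matrix-inequality analysis of GT-SAGA~\cite{gtvr}. Later variance-reduced methods for directed graphs, such as~\cite{absaga,lsvrg}, use different iterations. For doubly stochastic weights, further analyses of gradient tracking with variance reduction appear in~\cite{li,huang}. Lyapunov functions are applied to deterministic push-sum methods in~\cite{song}, where the push-sum transient is given a Lyapunov function of its own.

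The closest argument to ours is that of Alghunaim~\cite{alghunaim}, who treats stochastic gradient tracking with doubly stochastic weights and bounded noise variance. It contains the shift of the tracker that we use (see also the state-space view in~\cite{bin}), merges the two network errors into one, and obtains a one-step contraction with the dependence $\kappa^{3/2}(1-\lambda)^{-2}$. It involves neither push-sum nor variance reduction.

Our other ingredients also have precedents. Liang, Huang, Xin, and Yuan~\cite{liang} average with respect to the current push-sum weights in their non-convex analysis of Push-DIGing, and they prove Lemma~\ref{weights}(iii) below. The weighted norm comes from~\cite{xin}. The three-point inequality behind~\eqref{three} is standard; see, e.g.,~\cite{scaffold,alghunaim}. Adding a table error to the squared distance is the usual device for centralized \SG~\cite{saga,gorbunov}. Our contribution is to combine these ideas so that the directed, variance-reduced case closes in a single step.

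\subsection{Main Contributions}
We prove the following statement, which contains~\cite[Theorem~1]{pushsaga}. The constant $\psi_0$, defined in~\eqref{psi}, satisfies $1\le\psi_0\le\psi$.

\begin{theorem}\label{main}
Let Assumptions~\ref{a_w} and~\ref{a_f} hold, with spectral gap $1-\lambda>0$, and set
\begin{equation}\label{step}
\alpha_*:=\min\left\{\frac1{2M\mu},\ \frac1{12L\kappa},\ \frac{(1-\lambda)^2}{60L\sqrt{\kappa\psi_0}}\right\}.
\end{equation}
For every $\alpha\in(0,\alpha_*]$, the iterates of \PS~satisfy
\begin{equation}\label{linear}
\sum_{i=1}^n\E\|\mb z_i^k-\mb z^*\|_2^2\le\omega\,(1-\alpha\mu)^k,\qquad k\ge0,
\end{equation}
with the explicit constant $\omega$ given in Section~\ref{proof_main}. Moreover, $\ol\alpha\le\alpha_*$, and $\alpha=\ol\alpha$ gives the complexity~\eqref{old_rate}. The choice $\alpha=\alpha_*$ improves it to
\begin{equation}\label{new_rate}
\mc O\left(\max\left\{M,\ \kappa^2,\ \frac{\kappa^{3/2}\sqrt{\psi_0}}{(1-\lambda)^2}\right\}\log\frac1\epsilon\right).
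\end{equation}
\end{theorem}

As in~\cite{pushsaga}, the $\mc O$-notation suppresses $\omega$ inside the logarithm. The proof differs from the original in three respects.

\textbf{(1) No push-sum transient.} We never use the convergence of the push-sum weights. No perturbation term arises, and the contraction holds from the first iteration.

\textbf{(2) No increments.} We never bound the difference of two consecutive iterates or gradient estimators. The network is handled by one pathwise inequality.

\textbf{(3) One scalar contraction.} Three recursions are added, with weights chosen to absorb the cross terms. The sharper bound~\eqref{new_rate} requires no additional work.

Section~\ref{algo} recalls the algorithm and motivates the coordinates. Section~\ref{conv} proves Theorem~\ref{main} from two lemmas whose full proofs are in the appendices. The algorithm is unchanged, so we refer to~\cite{pushsaga} for experiments.

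\section{Motivation and Algorithm Description}\label{algo}
In \PS, node $i$ holds a numerator $\mb x_i^k$, a push-sum weight $y_i^k$, and the estimate $\mb z_i^k=\mb x_i^k/y_i^k$. It also holds a gradient estimator $\mb g_i^k$ and a tracker $\mb w_i^k$. Much of the length of the proof in~\cite{pushsaga} comes from two choices of error variable.

First, $\mb x_i^k$ is compared there with the network mean $\ol{\mb x}^k$ multiplied by the \emph{limit} of $y_i^k$. Since the algorithm divides by the \emph{current} $y_i^k$, a term of order $\lambda^k\|\mb x^k\|_2^2$ is left over, and a separate boundedness argument must remove it. We compare $\mb x_i^k$ with $y_i^k\ol{\mb x}^k$. The difference is exactly $y_i^k(\mb z_i^k-\ol{\mb x}^k)$, so nothing is left over.

Second, the tracker is driven by $\mb g_i^{k+1}-\mb g_i^k$. Bounding this increment requires the variance at two times, the increment of $\mb z_i^k$, and the size of the tracker. We work with $\mb w_i^k-\mb d_i^k$, where $\mb d_i^k:=\mb g_i^k-\nabla f_i(\mb z^*)$. This variable is driven by the residuals $\mb d_i^k$ alone.

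\subsection{Algorithm Description: \PS}
Algorithm~\ref{alg} states the method for network weights $\ul B=\{b_{ir}\}$. The gradients $\nabla f_{i,j}(\mb v_{i,j}^k)$ are kept in a table. Filling it costs $m_i$ evaluations, and each later iteration costs one. Whatever index is drawn, the pass $k=0$ gives $\mb w_i^0=\mb g_i^0=\nabla f_i(\mb z_i^0)$ and $\mb v_{i,j}^1=\mb z_i^0$, which is the initialization of~\cite[Algorithm~1]{pushsaga}.

\begin{algorithm}[H]
\caption{\PS~\cite{pushsaga}, as run by node $i$}\label{alg}
\begin{algorithmic}[1]
\Require $\alpha>0$; $\mb z_i^0=\mb x_i^0\in\mbb R^p$; $y_i^0=1$; $\mb v_{i,j}^0=\mb z_i^0$ for all $j$; $\mb w_i^{-1}=\mb g_i^{-1}=\mb 0$
\For{$k=0,1,2,\ldots$}
\State Draw $s=s_i^k$ uniformly from $\{1,\ldots,m_i\}$, independently of all other draws
\State $\mb g_i^k\gets\nabla f_{i,s}(\mb z_i^k)-\nabla f_{i,s}(\mb v_{i,s}^k)+\frac1{m_i}\sum_{j}\nabla f_{i,j}(\mb v_{i,j}^k)$
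\State $\mb v_{i,s}^{k+1}\gets\mb z_i^k$, and $\mb v_{i,j}^{k+1}\gets\mb v_{i,j}^k$ for $j\ne s$
\State $\mb w_i^k\gets\sum_r b_{ir}\mb w_r^{k-1}+\mb g_i^k-\mb g_i^{k-1}$
\State $\mb x_i^{k+1}\gets\sum_r b_{ir}\mb x_r^k-\alpha\mb w_i^k$, \quad $y_i^{k+1}\gets\sum_r b_{ir}y_r^k$, \quad $\mb z_i^{k+1}\gets\mb x_i^{k+1}/y_i^{k+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence of Push-SAGA}\label{conv}
Our hypotheses are those of~\cite{pushsaga}.

\begin{assump}[Weights]\label{a_w}
The matrix $\ul B\in\mbb R^{n\times n}$ is nonnegative and primitive, and $\mb 1_n^\top\ul B=\mb 1_n^\top$.
\end{assump}

\begin{assump}[Costs]\label{a_f}
Every $\nabla f_{i,j}$ is $L$-Lipschitz, and every $f_i$ is $\mu$-strongly convex, with $\mu>0$.
\end{assump}

Let $\bpi$ be the positive Perron vector, so that $\ul B\bpi=\bpi$ and $\mb 1_n^\top\bpi=1$. Let $\ul\pi$ and $\ol\pi$ be its smallest and largest entries, and put $h:=\ol\pi/\ul\pi$. Dropping the node index stacks the local variables into one vector. For a stacked vector $\mb c=(\mb c_1,\ldots,\mb c_n)$, define
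\[
\ol{\mb c}:=\frac1n\sum_i\mb c_i,\qquad \|\mb c\|_\bpi^2:=\sum_i\frac{\ul\pi}{\pi_i}\|\mb c_i\|_2^2 .
\]
Note that $n\|\ol{\mb c}\|_2^2\le\|\mb c\|_2^2$, and that $B:=\ul B\otimes I_p$ preserves means.

The number $\lambda$ is the operator norm of $\ul B-\bpi\mb 1_n^\top$ induced by $\|\cdot\|_\bpi$. It equals the $\lambda$ of~\cite{pushsaga}, because our normalizing factor $\ul\pi$ does not affect operator norms. As there, we take $\delta:=1-\lambda\in(0,1]$; Remark~\ref{degenerate} covers $\lambda=1$. With $y_-:=\sup_{i,k}1/y_i^k$, $y_+:=\sup_{i,k}y_i^k\ge1$, and $T:=\sqrt h\,\|\mb 1_n-n\bpi\|_2$, our constant and the directivity constant of~\cite{pushsaga} are, respectively,
\begin{equation}\label{psi}
\psi_0:=y_-^2h,\qquad \psi:=y_+(1+T)\,\psi_0 .
\end{equation}

\subsection{Auxiliary Results}
The first lemma collects elementary facts about the weights. It is proved in Appendix~\ref{app_w}.

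\begin{lem}\label{weights}
Under Assumption~\ref{a_w}, for all $\mb c\in\mbb R^{pn}$:
\begin{enumerate}
\item[(i)] $\|\mb c\|_\bpi\le\|\mb c\|_2\le\sqrt h\,\|\mb c\|_\bpi$;
\item[(ii)] $\|B\mb c\|_\bpi\le\|\mb c\|_\bpi$, and $\|B\mb c\|_\bpi\le\lambda\|\mb c\|_\bpi$ if $\ol{\mb c}=\mb 0$;
\item[(iii)] $1\le y_-\le h$.
\end{enumerate}
\end{lem}

Following Section~\ref{algo}, we introduce
\[
\mb d_i^k:=\mb g_i^k-\nabla f_i(\mb z^*),\qquad \mb u_i^k:=\mb w_i^k-\mb d_i^k,\qquad \mb e_i^k:=\mb x_i^k-y_i^k\,\ol{\mb x}^k,
\]
and we abbreviate $\phi_{i,j}(\mb z):=\nabla f_{i,j}(\mb z)-\nabla f_{i,j}(\mb z^*)$. The network error, the table error, and the optimality gap are
\[
q_k:=\|\mb e^k\|_\bpi+\frac{2\alpha}\delta\|\mb u^k\|_\bpi,\qquad
t_k:=\sum_{i,j}\|\phi_{i,j}(\mb v_{i,j}^k)\|_2^2,\qquad
a_k:=n\|\ol{\mb x}^k-\mb z^*\|_2^2 .
\]
Since $\mb z_i^k-\ol{\mb x}^k=\mb e_i^k/y_i^k$, Lemma~\ref{weights}(i) gives
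\begin{equation}\label{agree}
\sum_i\|\mb z_i^k-\ol{\mb x}^k\|_2^2\le\psi_0\,q_k^2 .
\end{equation}
Let $\E_k$ denote expectation given the draws made before iteration $k$. These draws determine $\mb x^k$, $\mb z^k$, the points $\mb v_{i,j}^k$, and $\mb u^k$ (in which $\mb g^k$ cancels), hence also $q_k$, $t_k$, and $a_k$. The next lemma is proved in Appendix~\ref{app_rec}.

\begin{lem}\label{rec}
Let Assumptions~\ref{a_w} and~\ref{a_f} hold. Put $\ell:=L\kappa$ and $\sigma_k:=\sum_{i,j}\frac1{m_i}\|\phi_{i,j}(\mb z_i^k)\|_2^2$. For all $\alpha>0$ and $k\ge0$,
\begin{align}
q_{k+1}^2&\le\Big(1-\frac\delta2\Big)q_k^2+\frac{72\alpha^2}{\delta^3}\|\mb d^k\|_2^2,\label{rq}\\
\E_k t_{k+1}&\le\Big(1-\frac1{2M}\Big)t_k+\frac32\sigma_k-\frac14\E_k\|\mb d^k\|_2^2,\label{rt}\\
\E_k a_{k+1}&\le(1-\alpha\mu)a_k-\frac\alpha\ell\sigma_k+\alpha L\psi_0\,q_k^2+\alpha^2\,\E_k\|\mb d^k\|_2^2.\label{ra}
\end{align}
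\end{lem}

The negative term in~\eqref{ra} offsets $\sigma_k$ in~\eqref{rt}, and the negative term in~\eqref{rt} offsets the other two occurrences of $\|\mb d^k\|_2^2$. This leads to the function
\[
V_k:=a_k+\frac{4\alpha L\psi_0}\delta\,q_k^2+\frac{2\alpha}{3\ell}\,t_k .
\]

\begin{lem}\label{contract}
Under Assumptions~\ref{a_w} and~\ref{a_f}, if $0<\alpha\le\alpha_*$, then $\E_kV_{k+1}\le(1-\alpha\mu)V_k$ for all $k\ge0$.
\end{lem}

\begin{proof}
Add~\eqref{rq}--\eqref{ra} with the weights that define $V_k$. The terms in $\sigma_k$ cancel, leaving
\begin{align*}
\E_kV_{k+1}\le{}&(1-\alpha\mu)a_k+\Big(1-\frac\delta4\Big)\frac{4\alpha L\psi_0}\delta q_k^2+\Big(1-\frac1{2M}\Big)\frac{2\alpha}{3\ell}t_k\\
&+\frac\alpha\ell\Big(\alpha\ell+\frac{288\alpha^2L\ell\psi_0}{\delta^4}-\frac16\Big)\E_k\|\mb d^k\|_2^2 .
\end{align*}
In terms of $\ell$, the condition $\alpha\le\alpha_*$ reads
\begin{equation}\label{step_ell}
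\alpha\mu\le\frac1{2M},\qquad \alpha\ell\le\frac1{12},\qquad \alpha\sqrt{L\ell\psi_0}\le\frac{\delta^2}{60}.
\end{equation}
Hence the bracket multiplying $\E_k\|\mb d^k\|_2^2$ is at most $\frac1{12}+\frac{288}{3600}-\frac16<0$. The third condition also gives $\alpha\mu\le\delta/4$, because $\mu\le L\le\ell$ and $\psi_0\ge1$. All three contraction factors are thus at most $1-\alpha\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{proof_main}
By~\eqref{agree}, and because $\alpha L\le\frac12$ and $\delta\le1$,
\[
\sum_i\|\mb z_i^k-\mb z^*\|_2^2\le2a_k+2\psi_0q_k^2\le\frac{V_k}{\alpha L}.
\]
Lemma~\ref{contract} now yields~\eqref{linear} with $\omega:=V_0/(\alpha L)$. The error is therefore at most $\epsilon$ once $k\ge\frac1{\alpha\mu}\log\frac\omega\epsilon$, and $k$ iterations cost each node at most $M+k$ gradient evaluations.

Since $\kappa\psi\ge\sqrt{\kappa\psi_0}$, $\psi\ge1$, and $m\le M$, comparing~\eqref{old_step} with~\eqref{step} shows that $\ol\alpha\le\alpha_*$. Finally,
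\[
\frac1{\ol\alpha\mu}=\max\Big\{5M,\ 400\frac Mm\frac{\kappa^2\psi}{\delta^2}\Big\},\qquad
\frac1{\alpha_*\mu}=\max\Big\{2M,\ 12\kappa^2,\ \frac{60\kappa^{3/2}\sqrt{\psi_0}}{\delta^2}\Big\},
\]
which give~\eqref{old_rate} and~\eqref{new_rate}.\hfill$\square$

\begin{rem}[Convex components]
The value of $\ell$ enters Lemma~\ref{rec} only through~\eqref{bregman} below. A convex $L$-smooth function $f$ satisfies $\langle\nabla f(\mb z),\mb z-\mb z'\rangle\ge f(\mb z)-f(\mb z')+\frac1{2L}\|\nabla f(\mb z)-\nabla f(\mb z')\|_2^2$ for all $\mb z,\mb z'$~\cite[Theorem~2.1.5]{nesterov}. If every $f_{i,j}$ is convex, averaging over $j$ gives~\eqref{bregman} with $\ell=L$. The largest stepsize allowed by~\eqref{step_ell} then yields the complexity $\mc O(\max\{M,\kappa\sqrt{\psi_0}/(1-\lambda)^2\}\log\frac1\epsilon)$.
\end{rem}

\begin{rem}[The case $\lambda=1$]\label{degenerate}
If $\lambda=1$, the bound~\eqref{old_rate} is void, but linear convergence for small stepsizes persists. By primitivity, we may choose $\lambda'<1$ larger than the spectral radius of $\ul B-\bpi\mb 1_n^\top$. With $B^\infty:=\bpi\mb 1_n^\top\otimes I_p$, the norm
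\[
\mb c\mapsto\|B^\infty\mb c\|_2+\sup_{k\ge0}(\lambda')^{-k}\|B^k(\mb c-B^\infty\mb c)\|_2
\]
satisfies Lemma~\ref{weights}(ii) with $\lambda'$ and, after scaling, Lemma~\ref{weights}(i) with some $h'\ge1$. We use nothing else about the norm $\|\cdot\|_\bpi$. Hence~\eqref{linear} holds with $\lambda'$ and $y_-^2h'$ in place of $\lambda$ and $\psi_0$.
\end{rem}

\begin{thebibliography}{99}
\bibitem{pushsaga} M.~I. Qureshi, R.~Xin, S.~Kar, and U.~A. Khan, ``Push-SAGA: A decentralized stochastic algorithm with variance reduction over directed graphs,'' arXiv:2008.06082, 2020.
\bibitem{saga} A.~Defazio, F.~Bach, and S.~Lacoste-Julien, ``SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives,'' in \emph{Proc. NeurIPS}, 2014.
\bibitem{diging} A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, 2017.
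\bibitem{addopt} C.~Xi, R.~Xin, and U.~A. Khan, ``ADD-OPT: Accelerated distributed directed optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.
\bibitem{pushsum} D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. IEEE FOCS}, 2003.
\bibitem{gtvr} R.~Xin, U.~A. Khan, and S.~Kar, ``Variance-reduced decentralized stochastic optimization with accelerated convergence,'' arXiv:1912.04230, 2019.
\bibitem{absaga} M.~I. Qureshi, R.~Xin, S.~Kar, and U.~A. Khan, ``Variance reduced stochastic optimization over directed graphs with row and column stochastic weights,'' arXiv:2202.03346, 2022.
\bibitem{lsvrg} J.~Hu, G.~Chen, H.~Li, Z.~Shen, and W.~Zhang, ``Push-LSVRG-UP: Distributed stochastic optimization over unbalanced directed networks with uncoordinated triggered probabilities'' (corrected version), arXiv:2305.09181, 2023.
\bibitem{li} H.~Li, Z.~Lin, and Y.~Fang, ``Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization,'' arXiv:2009.04373, 2020.
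\bibitem{huang} Y.~Huang, Y.~Sun, Z.~Zhu, C.~Yan, and J.~Xu, ``Tackling data heterogeneity: A new unified framework for decentralized SGD with sample-induced topology,'' arXiv:2207.03730, 2022.
\bibitem{song} Z.~Song, L.~Shi, S.~Pu, and M.~Yan, ``Provably accelerated decentralized gradient method over unbalanced directed graphs,'' arXiv:2107.12065, 2021.
\bibitem{alghunaim} S.~A. Alghunaim, ``Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.
\bibitem{bin} M.~Bin, I.~Notarnicola, L.~Marconi, and G.~Notarstefano, ``A system theoretical perspective to gradient-tracking algorithms for distributed quadratic optimization,'' arXiv:1911.06665, 2019.
\bibitem{liang} L.~Liang, X.~Huang, R.~Xin, and K.~Yuan, ``Understanding the influence of digraphs on decentralized optimization: Effective metrics, lower bound, and optimal algorithm,'' arXiv:2312.04928, 2023.
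\bibitem{xin} R.~Xin, A.~K. Sahu, U.~A. Khan, and S.~Kar, ``Distributed stochastic optimization with gradient tracking over strongly-connected networks,'' in \emph{Proc. IEEE CDC}, 2019.
\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich, and A.~T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' in \emph{Proc. ICML}, 2020.
\bibitem{gorbunov} E.~Gorbunov, F.~Hanzely, and P.~Richt\'arik, ``A unified theory of SGD: Variance reduction, sampling, quantization and coordinate descent,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{nesterov} Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{weights}: Properties of the weights}\label{app_w}
\begin{proof}
(i) Each ratio $\ul\pi/\pi_i$ lies in $[1/h,1]$.

(ii) By Cauchy--Schwarz and $\sum_rb_{ir}\pi_r=\pi_i$, we have $\|\sum_rb_{ir}\mb c_r\|_2^2\le\pi_i\sum_rb_{ir}\|\mb c_r\|_2^2/\pi_r$. Multiplying by $\ul\pi/\pi_i$ and summing over $i$, with $\sum_ib_{ir}=1$, gives the first bound. If $\ol{\mb c}=\mb 0$, then $B\mb c=((\ul B-\bpi\mb 1_n^\top)\otimes I_p)\mb c$, and the second bound is the definition of $\lambda$ applied in each of the $p$ coordinates.

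(iii) Entrywise, $\mb y^k=\ul B^k\mb 1_n\ge\ul B^k\bpi/\ol\pi=\bpi/\ol\pi\ge\mb 1_n/h$, while $\mb y^0=\mb 1_n$.
\end{proof}

\section{Proof of Lemma~\ref{rec}: The three recursions}\label{app_rec}
\begin{proof}
We establish~\eqref{rq},~\eqref{rt}, and~\eqref{ra} in turn.

\medskip\noindent\emph{Step 1 -- Network error.}
The tracker update is $\mb w^{k+1}=B\mb w^k+\mb d^{k+1}-\mb d^k$, that is,
\begin{equation}\label{u}
\mb u^{k+1}=B\mb u^k+B\mb d^k-\mb d^k .
\end{equation}
Since $B$ preserves means, $\ol{\mb u}^k=\ol{\mb u}^0=\nabla F(\mb z^*)=\mb 0$. Likewise $\sum_iy_i^k=n$, so $\ol{\mb e}^k=\mb 0$. Averaging the update $\mb x^{k+1}=B\mb x^k-\alpha(\mb u^k+\mb d^k)$ gives
\begin{equation}\label{mean}
\ol{\mb x}^{k+1}=\ol{\mb x}^k-\alpha\ol{\mb d}^k .
\end{equation}
Subtracting $\mb y^{k+1}\otimes\ol{\mb x}^{k+1}=B(\mb y^k\otimes\ol{\mb x}^k)-\alpha B^{k+1}(\mb 1_n\otimes\ol{\mb d}^k)$ from the same update, we get
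\begin{equation}\label{e}
\mb e^{k+1}=B\mb e^k-\alpha\mb u^k-\alpha\mb d^k+\alpha B^{k+1}(\mb 1_n\otimes\ol{\mb d}^k).
\end{equation}
By Lemma~\ref{weights}, each of $\mb d^k$, $B\mb d^k$, and $B^{k+1}(\mb 1_n\otimes\ol{\mb d}^k)$ has $\bpi$-norm at most $\|\mb d^k\|_2$. Taking norms in~\eqref{u} and~\eqref{e} therefore gives
\begin{align*}
\|\mb u^{k+1}\|_\bpi&\le\lambda\|\mb u^k\|_\bpi+2\|\mb d^k\|_2,\\
\|\mb e^{k+1}\|_\bpi&\le\lambda\|\mb e^k\|_\bpi+\alpha\|\mb u^k\|_\bpi+2\alpha\|\mb d^k\|_2 .
\end{align*}
Add $2\alpha/\delta$ times the first line to the second. As $\lambda+\frac\delta2=1-\frac\delta2$ and $2\alpha+\frac{4\alpha}\delta\le\frac{6\alpha}\delta$,
\[
q_{k+1}\le\Big(1-\frac\delta2\Big)q_k+\frac\delta2\cdot\frac{12\alpha}{\delta^2}\|\mb d^k\|_2 .
\]
The right side is a convex combination, so convexity of the square gives~\eqref{rq}.

\medskip\noindent\emph{Step 2 -- Table error.}
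Let $t_{i,k}$ and $\sigma_{i,k}$ be the contributions of node $i$ to $t_k$ and $\sigma_k$. With $s=s_i^k$,
\[
\mb d_i^k=\phi_{i,s}(\mb z_i^k)-\big(\phi_{i,s}(\mb v_{i,s}^k)-\E_k\,\phi_{i,s}(\mb v_{i,s}^k)\big).
\]
A variance is at most the second moment, so $\E_k\|\mb d_i^k\|_2^2\le2\sigma_{i,k}+2t_{i,k}/m_i$. Each table entry is overwritten with probability $1/m_i$, so $\E_kt_{i,k+1}=(1-1/m_i)t_{i,k}+\sigma_{i,k}$. Together,
\[
\E_kt_{i,k+1}+\frac14\E_k\|\mb d_i^k\|_2^2\le\Big(1-\frac1{2m_i}\Big)t_{i,k}+\frac32\sigma_{i,k}.
\]
Summing over $i$ and using $m_i\le M$ gives~\eqref{rt}.

\medskip\noindent\emph{Step 3 -- Optimality gap.}
Smoothness of the components gives $\sigma_{i,k}/\ell\le\mu\|\mb z_i^k-\mb z^*\|_2^2$. Hence strong convexity and smoothness of $f_i$ give, respectively,
\begin{align}
\langle\nabla f_i(\mb z_i^k),\mb z_i^k-\mb z^*\rangle&\ge f_i(\mb z_i^k)-f_i(\mb z^*)+\frac{\sigma_{i,k}}{2\ell},\label{bregman}\\
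\langle\nabla f_i(\mb z_i^k),\ol{\mb x}^k-\mb z_i^k\rangle&\ge f_i(\ol{\mb x}^k)-f_i(\mb z_i^k)-\frac L2\|\mb z_i^k-\ol{\mb x}^k\|_2^2.\nonumber
\end{align}
Add the two lines and sum over $i$. Using $n(F(\ol{\mb x}^k)-F(\mb z^*))\ge\frac\mu2a_k$ and~\eqref{agree}, we obtain
\begin{equation}\label{three}
\sum_i\langle\nabla f_i(\mb z_i^k),\ol{\mb x}^k-\mb z^*\rangle\ge\frac\mu2a_k+\frac{\sigma_k}{2\ell}-\frac{L\psi_0}2q_k^2 .
\end{equation}
Finally, $n\E_k\ol{\mb d}^k=\sum_i\nabla f_i(\mb z_i^k)$ and $n\|\ol{\mb d}^k\|_2^2\le\|\mb d^k\|_2^2$, so~\eqref{mean} yields
\[
\E_ka_{k+1}\le a_k-2\alpha\sum_i\langle\nabla f_i(\mb z_i^k),\ol{\mb x}^k-\mb z^*\rangle+\alpha^2\,\E_k\|\mb d^k\|_2^2 .
\]
Substituting~\eqref{three} gives~\eqref{ra}.
\end{proof}

\end{document}
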